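# The Largest Removable Background in Ptychography

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ptychography, an object is reconstructed from diffraction patterns recorded at overlapping positions. Background noise adds the same unknown intensity to all patterns. We ask whether the true background is the largest one that can be subtracted while leaving the data of a possibly mixed object. Equivalently, we ask when PhaseLift with a free background is exact. If positivity is imposed on each illuminated patch, we give a complete answer for all objects, dimensions and window shapes: the method fails if and only if one plane wave dominates every patch. For PhaseLift itself and all weakly scattering objects, the transition occurs where a localized Wiener norm of the scattered wave equals one. For random phase objects we obtain the sharp critical contrast and the amount of over-subtraction below it. The window enters only through the Turán constant of the difference set of its support. Finally, a determinant in place of the total intensity selects the true background for almost every object.

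## 1 Introduction

A ptychographic experiment moves an object $x$ through a localized illumination $w$ and records a far-field intensity at every position. Stray scattering adds a background $b$ that does not move with the object. The data are

$$\tilde Y_{\theta,r}=\Big|\sum_{k}e^{-i\theta\cdot k}w_kx_{k+r}\Big|^2+b_\theta, \tag{1}$$

where $\theta$ is the frequency and $r$ the shift.

The first term is linear in $xx^*$. Wigner Distribution Deconvolution (WDD) [2, 3] inverts this dependence and recovers a band of $xx^*$. PhaseLift [4, 5] searches for a positive semidefinite matrix of least trace that fits the data. Matrices of higher rank describe mixed, for instance fluctuating, objects [6].

In practice, the background is estimated within an iterative solver [7, 8] or reduced by preprocessing [9]. Melnyk and Römer [1] observed that it corrupts only the mean of each diagonal of $xx^*$. They designed algorithms that restore these means. They also proved that, in one dimension, all phase objects outside two explicit families are determined by (1).

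Since the background is common to all patterns, it is natural to ask whether it is their *largest* common part. In other words, if we subtract as much as possible, requiring only that the remainder be the data of a mixed object, do we subtract exactly $b$?

For a window covering the whole object, this is rank-one minimum trace factor analysis, which is classical [10, 11, 12]. A related semidefinite program governs quantum state exclusion, where a general sufficient condition and a solution for group orbits are known [13, 14]. For a localized window, only a band is observed and the patches of the object do not form an orbit. We are not aware of an earlier characterization or threshold in this case.

We characterize exactness of the patchwise program for all objects (Theorem 5) and locate the transition of PhaseLift for all weak objects (Theorem 8). We then compute both thresholds for random phase objects (Theorem 9). For example, for independent Gaussian phases and a window of $n$ pixels, the critical phase variance of PhaseLift is asymptotically $1/n$ for a square or a disc, and $2/(3n)$ for a triangle.

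Section 2 collects notation and known results. Section 3 states our results, and Section 4 proves them. Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Notation and basic properties

Let $G=\mathbb Z_d^D$, $N=d^D$ and $\square_s=\{k\in\mathbb Z^D:\|k\|_\infty\le s\}$. For $s<d/2$, subsets of $\square_s$ are identified with their images in $G$. The frequencies are $\Theta=\frac{2\pi}{d}\mathbb Z^D\cap(-\pi,\pi]^D$. We write $e_\theta=(e^{i\theta\cdot k})_k$, $\mathbf 1=e_0$ and $\hat h(\theta)=\sum_kh_ke^{-i\theta\cdot k}$. The entrywise product is $\circ$ and circular convolution is $*$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

Let $B=-B\subset G$ contain $0$. Its *band* is the set of positions $(k,l)$ with $k-l\in B$. A matrix is *$B$-banded* if it vanishes off the band. We write $M\preceq_BM'$ if $M'-M$ agrees on the band with a positive semidefinite matrix. A *kernel* is a Hermitian array $T=(t_{k-l})$ defined on the band.

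By the Cauchy–Schwarz inequality,

$$(p+q)(p+q)^*\preceq\frac{pp^*}{1-s}+\frac{qq^*}{s},\qquad 0<s<1. \tag{2}$$

**Lemma 1.** *Let $H$ be Hermitian and invertible with exactly one positive eigenvalue, counted with multiplicity. Then $H\preceq pp^*$ if and only if $p^*H^{-1}p\ge1$.*

*Proof.* All eigenvalues of $H-pp^*$ except possibly the largest are negative. Hence the largest has the sign of $\det(H-pp^*)/\det H=1-p^*H^{-1}p$. ∎

### 2.2 Ptychography and Wigner Distribution Deconvolution

The known window $w$ has support $W\subset\{0,\dots,\delta-1\}^D$, where $\delta\le d$ and $n=|W|\ge2$. We set $B=W-W$. The data (1) are given for all $\theta\in\Theta$ and $r\in G$. They equal $\mathcal A(xx^*)_{\theta,r}+b_\theta$, where

$$\mathcal A(X)_{\theta,r}=\sum_{k,l}e^{-i\theta\cdot(k-l)}w_k\overline{w_l}\,X_{k+r,l+r}.$$

WDD rests on the identity

$$\frac1N\sum_{\theta\in\Theta}e^{i\theta\cdot j}\mathcal A(X)_{\theta,r}=\sum_lw_{l+j}\overline{w_l}\,X_{l+j+r,\,l+r}. \tag{3}$$

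Throughout, we make the usual assumption that allows (3) to be deconvolved [1, 3]. It holds for almost every window with support $W$.

**Assumption 1.** For every $j\in B$, the Fourier transform of $(w_{l+j}\overline{w_l})_l$ has no zero in $\Theta$.

The *patches* of a vector $v$ are $v^r=(v_{k+r})_{k\in W}$, and the *blocks* of a matrix are $X^r=(X_{k+r,l+r})_{k,l\in W}$. All blocks of a kernel are the same Toeplitz matrix, which we denote by the same letter. Likewise, $e_\theta$ also denotes its restriction to $W$. The covariance of the patches is

$$\Sigma=\frac1N\sum_rx^r(x^r)^*=\sum_{\theta\in\Theta}\frac{|\hat x(\theta)|^2}{N^2}\,e_\theta e_\theta^*. \tag{4}$$

### 2.3 Factor analysis and Turán's problem

For $W=G$, the Fourier transform turns kernels into diagonal matrices. The relevant classical result goes back to Ledermann [10] and Delorme and Poljak [11].

**Theorem 2** ([12, Proposition 3.1 and Theorem 3.4]). *Let $v\in\mathbb R^N$. Zero is the unique maximizer of the trace among diagonal matrices $\Delta\preceq vv^*$ if and only if $|v_i|\le\sum_{j\ne i}|v_j|$ for all $i$.*

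Let $\Omega\subset\mathbb R^D$ be a bounded open symmetric neighborhood of $0$. Its *Turán constant* $\mathcal T(\Omega)$ is the supremum of $\int f$ over continuous positive definite functions $f$ with compact support in $\Omega$ and $f(0)=1$. The discrete analogue is

$$\mathcal T(B)=\max\Big\{\sum_jf_j:\ \operatorname{supp}f\subset B,\ f_0=1,\ \hat f\ge0\text{ on }\Theta\Big\}\le|B|.$$

For convex $\Omega$, autocorrelations show that $\mathcal T(\Omega)\ge2^{-D}|\Omega|$.

**Theorem 3** ([15, 16, 17]). *If $\Omega$ is a ball, or is convex and tiles $\mathbb R^D$ by translations, then $\mathcal T(\Omega)=2^{-D}|\Omega|$.*

## 3 Maximal background removal

We consider the following program in a Hermitian matrix $X$ and a real vector $\beta$:

$$\text{maximize }\sum_\theta\beta_\theta\quad\text{subject to}\quad\mathcal A(X)_{\theta,r}+\beta_\theta=\tilde Y_{\theta,r}\ \text{ for all }\theta,r,\qquad X\succeq0. \tag{P}$$

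Since $\sum_{\theta,r}\mathcal A(X)_{\theta,r}=N\|w\|_2^2\operatorname{tr}X$, this is PhaseLift with a free background. The patchwise program $(\mathrm P_{\rm loc})$ replaces $X\succeq0$ by $X^r\succeq0$ for all $r$. It involves only the band of $X$ and constraints of size $n\times n$.

A program is *exact* for $x$ if every maximizer satisfies $\beta=b$ and $X=xx^*$ on the band. The remaining steps of WDD can then proceed as for clean data.

**Proposition 4.** *The feasible backgrounds correspond bijectively to the kernels $T$ with*

$$T\preceq_Bxx^*\ \text{ for (P)},\qquad T\preceq x^r(x^r)^*\ \text{ for all }r\ \text{ for }(\mathrm P_{\rm loc}).$$

*Here $X=xx^*-T$ on the band, and $\sum_\theta(\beta_\theta-b_\theta)=N\|w\|_2^2\,t_0$. In particular, a program is exact if and only if $T=0$ is its only feasible kernel with $t_0\ge0$.*

*Proof.* The linear constraint reads $\mathcal A(xx^*-X)_{\theta,r}=\beta_\theta-b_\theta$. As in [1], identity (3) and Assumption 1 show that $\mathcal A(H)$ is independent of $r$ exactly when the diagonals of $H$ in the band are constant. Moreover, $\mathcal A(H)=0$ exactly when they vanish. The formula for the sum is (3) with $j=0$. ∎

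Let $E(x)\le E_{\rm loc}(x)$ be the square roots of the largest feasible $t_0$ in the two programs. Thus $E(x)^2$ is the fraction of the incident flux that (P) subtracts in excess.

For phase objects, exactness can also be read as a uniqueness statement. If $T$ is feasible with $t_0>0$, then $T-t_0I$ is feasible. It is also nonzero, because $t_0I\not\preceq x^r(x^r)^*$. Hence (P) is exact if and only if no mixed object with unit diagonal explains the data with a different background.

### 3.1 Characterization for arbitrary objects

We say that the plane wave $e_\theta$ *dominates* $x$ if there are scalars $\lambda_r$ and one Toeplitz matrix $C=(c_{k-l})_{k,l\in W}$ with $c_0<1$ such that

$$(\lambda_rx^r-e_\theta)(\lambda_rx^r-e_\theta)^*\preceq C\qquad\text{for all }r\in G. \tag{5}$$

**Theorem 5.** *For every $x\in\mathbb C^G$, the following are equivalent:*

1. *$(\mathrm P_{\rm loc})$ is exact for $x$.*
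2. *$E_{\rm loc}(x)=0$.*
3. *No plane wave $e_\theta$, $\theta\in\Theta$, dominates $x$.*

*In this case (P) is exact as well.*

For $W=G$, domination means $|\hat x(\theta)|>\sum_{\xi\ne\theta}|\hat x(\xi)|$, so Theorem 5 contains Theorem 2.

For a general window, the diagonal of (5) forces the entries of each patch of $x\circ\overline{e_\theta}$ into an open half-plane whose boundary passes through $0$. A single opaque pixel therefore makes both programs exact. Conversely, taking $C$ to be a multiple of $I$ shows that $(\mathrm P_{\rm loc})$ fails whenever $\operatorname{dist}(e_\theta,\mathbb Cx^r)<1$ for all $r$.

The next criterion is easier to check and gives stability. Let $s_1\ge\dots\ge s_n$ be the eigenvalues of $\Sigma^{1/2}$, and put $s_*=s_2+\dots+s_n$.

**Proposition 6.**

(i) *We have $E_{\rm loc}(x)\le(s_1-s_*)_+/\sqrt n$. In particular, both programs are exact if $s_1\le s_*$.*

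(ii) *Let $s_1<s_*$. Let $H_r=x^r(x^r)^*+T^b+\Delta_r$ with a kernel $T^b$ and Hermitian errors $\|\Delta_r\|\le\zeta$. If $\tilde T$ has maximal trace among the kernels with $\tilde T\preceq H_r+\zeta I$ for all $r$, then, as $n\times n$ matrices,*

$$\|\tilde T-T^b\|_*\le\frac{4s_*^2}{s_*^2-s_1^2}\,n\zeta.$$

The matrices $H_r$ are the blocks that WDD produces from data with background and further noise. In state exclusion, the condition $s_1\le s_*$ is due to Johnston, Russo and Sikora [13, Theorem 5.1]. The expression in (i) is the exact value for group orbits in [14], where numerical evidence suggested that it is an upper bound in general.

Weighting the detector pixels does not remove the failure. Suppose that $\hat w$ has no zeros, and let $0<c<\min|\hat w|^2/\|w\|_2^2$. Then $T=\frac12(\mathbf 1\mathbf 1^*-cI)$ is feasible for all $x$ near $\mathbf 1$, and it gives $\beta_\theta>b_\theta$ at every pixel. However, the determinant, a familiar surrogate for the rank [18], selects the right solution.

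**Theorem 7.** *Let $n\ge3$ and let $\Sigma$ be invertible, which holds for almost every $x$. Every feasible pair $(X,\beta)$ of either program with $\beta\ne b$ satisfies*

$$\det\Big(\frac1N\sum_rX^r\Big)>\det\Sigma.$$

These three results are proved in Section 4.1.

### 3.2 The transition for weak objects

We turn to (P) for objects $x=\mathbf 1+u$. For $Z\succeq0$, put $\langle u,v\rangle_Z=u^*Zv/N$ and $\|u\|_Z^2=\langle u,u\rangle_Z$. Let $\mathcal Z_B$ be the compact set of $B$-banded matrices $Z\succeq0$ with $\|e_\theta\|_Z\le1$ for all $\theta\in\Theta$. Define the *localized Wiener norm*

$$\|u\|_B=\max_{Z\in\mathcal Z_B}\|u\|_Z.$$

It increases with $B$, from $\|u\|_\infty$ for $B=\{0\}$ to the Wiener norm $\|\hat u\|_1/N$ for $B=G$.

**Theorem 8.** *Let $x=\mathbf 1+u$.*

(i) *We always have $E(x)\ge1-\|u\|_B$. In particular, (P) fails if $\|u\|_B<1$.*

(ii) *For every $\varepsilon\in(0,1)$ there is $\eta=\eta(\varepsilon,D)>0$ with the following property. Let $\delta\ge1/\eta$, $d\ge\delta/\eta$ and $\|u\|_\infty\le\eta$. Let $B'\ni0$ be symmetric with $B'+\square_{\varepsilon\delta}\subset B$. If $\|u\|_{B'}\ge1+\varepsilon$, then (P) is exact. Otherwise,*

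$$E(x)\le1-\|u\|_{B'}+2\varepsilon.$$

No randomness is involved, and $\eta$ does not depend on the size or shape of the window. The proof is in Section 4.3.

### 3.3 Sharp threshold for random phase objects

Fix a nonempty open convex set $K\subset(0,1)^D$, and let $W=\delta K\cap\mathbb Z^D$. Fix a continuous even function $S\ge0$ on the torus $(\mathbb R/2\pi\mathbb Z)^D$, and write $\langle\cdot\rangle$ for the mean over the torus. Let $\phi$ be the real centered Gaussian field on $G$ with

$$\mathbb E\,\phi_k\phi_l=\frac1N\sum_{\theta\in\Theta}S(\theta)e^{i\theta\cdot(k-l)}.$$

**Theorem 9.** *Fix $\alpha>0$, let $x_k=\exp(i\alpha\delta^{-D/2}\phi_k)$, and put*

$$\rho=\alpha\,\langle\sqrt S\rangle\sqrt{\mathcal T(K-K)},\qquad\rho_{\rm loc}=\alpha\,\langle\sqrt S\rangle\sqrt{|K|}.$$

*Let $d,\delta\to\infty$ with $(\log d)^2=o(\delta^D)$ and $\delta^D\log d=o(d^D)$. Then, in probability,*

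$$E(x)\to(1-\rho)_+,\qquad E_{\rm loc}(x)\to(1-\rho_{\rm loc})_+.$$

*The probability that (P) is exact tends to $1$ if $\rho>1$, and to $0$ if $\rho<1$. The same holds for $(\mathrm P_{\rm loc})$ with $\rho_{\rm loc}$.*

The proof is in Section 4.4. By the Brunn–Minkowski inequality, (P) has the strictly smaller threshold whenever $K$ is not centrally symmetric and $S\not\equiv0$. Theorem 3 gives the values in Table 1. For a triangle, $K-K$ is a hexagon of area $6|K|$, which tiles the plane.

| Window shape | $(\mathrm P_{\rm loc})$ | (P) |
|---|---|---|
| interval, square or disc | $1/n$ | $1/n$ |
| triangle | $1/n$ | $2/(3n)$ |

*Table 1. Asymptotic critical phase variance for independent phases ($S\equiv1$).*

## 4 Proofs

### 4.1 Proofs of Theorem 5, Proposition 6 and Theorem 7

Let $T$ be a Hermitian matrix that has a positive eigenvalue and satisfies $T\preceq x^r(x^r)^*$ for all $r$. For small $\epsilon>0$, Lemma 1 applies to $T_\epsilon=T-\epsilon I$. Averaging over $r$ gives

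$$\operatorname{tr}(T_\epsilon^{-1}\Sigma)\ge1. \tag{6}$$

*Proof of Theorem 5.* The implication $1\Rightarrow2$ and the last sentence are immediate.

$2\Rightarrow3$. Suppose that (5) holds. Then every $\lambda_r$ is nonzero, since $c_0<1$. Choose $s\in(c_0,1)$. By (2),

$$e_\theta e_\theta^*\preceq\frac{|\lambda_r|^2}{1-s}\,x^r(x^r)^*+\frac Cs.$$

Hence $T=(1-s)(e_\theta e_\theta^*-C/s)/\max_r|\lambda_r|^2$ is feasible and has $t_0>0$.

$3\Rightarrow1$. Let $T\ne0$ be feasible with $t_0\ge0$. Then $T$ has a positive eigenvalue, and so $\kappa=\|x\|_2^2/N>0$. By (4), $\Sigma$ is a convex combination of the matrices $\kappa e_\theta e_\theta^*$. Thus (6) provides a $\theta$ with $\kappa\,e_\theta^*T_\epsilon^{-1}e_\theta\ge1$, and Lemma 1 gives $T_\epsilon\preceq\kappa e_\theta e_\theta^*$.

As $\Theta$ is finite, one $\theta$ works along a sequence $\epsilon\to0$. Therefore

$$T=\kappa(e_\theta e_\theta^*-C)$$

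with a Toeplitz matrix $C\succeq0$ and $c_0\le1$.

Feasibility now reads $e_\theta e_\theta^*\preceq A_rA_r^*$, where $A_r=[\,\kappa^{-1/2}x^r,\ C^{1/2}\,]$. So $e_\theta$ is the image under $A_r$ of a vector of norm at most one:

$$e_\theta=a_r\kappa^{-1/2}x^r+C^{1/2}z_r,\qquad|a_r|^2+\|z_r\|_2^2\le1.$$

The vector $q_r=C^{1/2}z_r$ satisfies $q_rq_r^*\preceq(1-|a_r|^2)C$.

If some $a_r$ vanished, we would have $e_\theta e_\theta^*\preceq C$. Comparing traces would give $C=e_\theta e_\theta^*$, that is, $T=0$. Hence all $a_r$ are nonzero, and (5) holds with $\lambda_r=a_r\kappa^{-1/2}$ and the matrix $(1-\min_r|a_r|^2)C$. ∎

*Proof of Proposition 6.* Take $T$ as in (6). Let $T_\epsilon$ have eigenvalues $\tau>0$ and $-c_2,\dots,-c_n<0$, with orthonormal eigenvectors $v_1,\dots,v_n$. Put $c=\sum_{i\ge2}c_i$ and $p_i=\|\Sigma^{1/2}v_i\|_2$.

We have $p_1\le s_1$ and $\sum_ip_i\ge\operatorname{tr}\Sigma^{1/2}$, so $\sum_{i\ge2}p_i\ge s_*$. By (6) and Cauchy–Schwarz,

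$$s_1^2\ge p_1^2\ge\tau\Big(1+\sum_{i\ge2}\frac{p_i^2}{c_i}\Big)\ge\tau\Big(1+\frac{s_*^2}{c}\Big). \tag{7}$$

If $\operatorname{tr}T>0$, then $\tau>c$ for small $\epsilon$. Writing $\tau=(\tau-c)+c$ and using Cauchy–Schwarz again gives $s_1\ge\sqrt{\tau-c}+s_*$. Letting $\epsilon\to0$ proves the bound in (i), and Theorem 5 gives exactness.

If $s_1<s_*$, then (7) yields $\tau\le c\,s_1^2/s_*^2$. In the limit $\epsilon\to0$,

$$\|T\|_*\le-\frac{s_*^2+s_1^2}{s_*^2-s_1^2}\operatorname{tr}T.$$

This inequality also holds if $T\preceq0$. Apply it to $T=\tilde T-T^b-2\zeta I$, which lies below every $x^r(x^r)^*$. Since $T^b$ competes in the maximization, $\operatorname{tr}T\ge-2n\zeta$. Adding $\|2\zeta I\|_*=2n\zeta$ proves (ii). ∎

*Proof of Theorem 7.* By (4), $\Sigma$ is invertible whenever $\hat x$ has no zeros. By Proposition 4, we must show that $\det(I-H)>1$ for $H=\Sigma^{-1/2}T\Sigma^{-1/2}\ne0$. This is clear if $H\preceq0$.

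Otherwise, $H$ has eigenvalues $\tau>0$ and $-c_2,\dots,-c_n\le0$. Apply (6) to $H$ and the vectors $\Sigma^{-1/2}x^r$, whose covariance is $I$. Letting $\epsilon\to0$ shows that all $c_i$ are positive and that $1/\tau\ge1+1/c_2$. Thus $(1-\tau)(1+c_2)\ge1$, and

$$\det(I-H)\ge\prod_{i\ge3}(1+c_i)>1.\qquad∎$$

### 4.2 Properties of the localized Wiener norm

**Lemma 10.** *Let $B\ni0$ be any symmetric subset of $G$.*

(i) *We have $\|e_\theta\circ u\|_B=\|u\|_B$ for all $\theta\in\Theta$.*

(ii) *There is a kernel $C$ with $uu^*\preceq_BC$ and $c_0=\|u\|_B^2$.*

(iii) *If $U,Q\subset G$ are nonempty and $\operatorname{supp}h\subset U$, then*

$$\|h*v\|_B^2\le\mathcal T(B+U-U+Q-Q)\,\|h\|_2^2\,\max_k\frac1{|Q|}\sum_{l\in Q+k}|v_l|^2.$$

*Proof.* (i) The set $\mathcal Z_B$ is invariant under conjugation by $\operatorname{diag}(e_\theta)$.

(ii) For $Z\in\mathcal Z_B$, let $Z_{\rm av}$ be the average of its translates $(Z_{k+r,l+r})_{k,l}$. This is a banded circulant matrix with eigenvalues $\|e_\theta\|_Z^2\le1$. Replacing $Z$ by $Z+I-Z_{\rm av}\in\mathcal Z_B$ does not decrease $\|u\|_Z$.

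So the maximum may be taken over all $Z\succeq0$ in $I+\mathcal L^\perp$, where $\mathcal L$ is the space of Hermitian matrices that agree with a kernel on the band. This semidefinite program is bounded, and $Z=I$ is strictly feasible. Hence its dual

$$\min\{\operatorname{tr}H/N:\ H\in\mathcal L,\ H\succeq uu^*\}$$

is attained and has the same value.

(iii) If $J\succeq0$ is $B_1$-banded, its diagonal sums $f_j=\sum_lJ_{l+j,l}$ satisfy $\hat f(\theta)=e_\theta^*Je_\theta\ge0$. Therefore

$$\sum_{k,l}J_{kl}\le\mathcal T(B_1)\operatorname{tr}J. \tag{8}$$

Let $Z\in\mathcal Z_B$, let $L$ be convolution with $h$, and put $M=L^*ZL$. Then $M$ is $(B+U-U)$-banded, and

$$\operatorname{tr}M=\sum_\theta|\hat h(\theta)|^2\|e_\theta\|_Z^2\le N\|h\|_2^2.$$

Let $v_{(k)}$ equal $v$ on $Q+k$ and zero elsewhere, so that $\sum_kv_{(k)}=|Q|v$. Apply (8) to the Gram matrix $J_{kl}=v_{(k)}^*Mv_{(l)}$, with $B_1=B+U-U+Q-Q$. Since $J_{kk}\le\|v_{(k)}\|_2^2\sum_{l\in Q+k}M_{ll}$, we obtain

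$$|Q|^2\,v^*Mv\le\mathcal T(B_1)\,\max_k\|v_{(k)}\|_2^2\;|Q|\operatorname{tr}M.$$

Dividing by $N|Q|^2$ proves the claim. ∎

### 4.3 Proof of Theorem 8

For (i), suppose that $\|u\|_B<s<1$, and take $C$ from Lemma 10(ii). Applying (2) to $\mathbf 1=x-u$ gives

$$T=(1-s)(\mathbf 1\mathbf 1^*-C/s)\preceq_Bxx^*. \tag{9}$$

As $s\downarrow\sqrt{c_0}$, the value $t_0=(1-s)(1-c_0/s)$ tends to $(1-\sqrt{c_0})^2$. This proves (i).

For (ii), the notation $A\lesssim A'$ means $A\le cA'$ with a constant $c>0$ depending only on $\varepsilon$ and $D$. First let $\varrho=\|u\|_{B'}\ge1+\varepsilon$. As observed after Proposition 4, a feasible kernel with $t_0>0$ yields a nonzero feasible kernel with $t_0=0$. So let $X\succeq0$ agree with $xx^*-T$ on the band, with $t_0=0$. We must show that $T=0$.

We represent $T$ by a probability measure on $\Theta$, and then use two test matrices to show that this measure is concentrated at the origin.

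**Step 1: Representation of $T$.** Put $y_k=1/x_k$ and

$$\mu_j=\frac1N\sum_ly_{l+j}X_{l+j,l}\,\overline{y_l},\qquad a_j=\frac1N\sum_ly_{l+j}\overline{y_l}.$$

For $j\in B$ we have $\mu_j=1-t_ja_j$. Since $X\succeq0$ and $\mu_0=1$, we can write $\mu=\sum_{\theta\in\Theta}\nu_\theta e_\theta$ with $\nu_\theta\ge0$ and $\sum_\theta\nu_\theta=1$. Thus

$$t_ja_j=\sum_\theta\nu_\theta(1-e^{i\theta\cdot j}),\qquad j\in B. \tag{10}$$

Furthermore, $a=N^{-2}\sum_\xi|\hat y(\xi)|^2e_\xi$ and $\|y-\mathbf 1\|_\infty\le2\eta$. By Parseval's identity, $a-\mathbf 1$ has Wiener norm $\lesssim\eta$. A Neumann series then shows that $a$ has no zeros and that

$$1/a=\mathbf 1+\sum_{\xi\in\Theta}\gamma_\xi e_\xi,\qquad\sum_\xi|\gamma_\xi|\lesssim\eta.$$

For a function $\sigma$ on the torus, define $\Psi[\sigma]=\sum_\theta\nu_\theta(\sigma(0)-\sigma(\theta))$. Let $M\succeq0$ be $B$-banded with $Mx=0$, and put $\sigma^M(\theta)=\|e_\theta\|_M^2$. Then (10) gives

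$$\Psi[\sigma^M]+\sum_\xi\gamma_\xi\,\Psi[\sigma^M(\cdot+\xi)]=\frac{\operatorname{tr}(MT)}N=-\frac{\operatorname{tr}(MX)}N\le0. \tag{11}$$

**Step 2: Size of $\Psi$.** As in the Lévy–Khintchine formula, we separate a spread and a drift:

$$V=\sum_\theta\nu_\theta\min(1,\delta^2|\theta|^2),\qquad g=\sum_{|\theta|\le1/\delta}\nu_\theta\,\delta\theta,\qquad\Lambda=V+|g|.$$

Let $\mathcal P$ be the space of real trigonometric polynomials with frequencies in $\square_\delta$, and put $\|\sigma\|_\Theta=\max_\Theta|\sigma|$. For $\sigma\in\mathcal P$, Bernstein's inequality gives

$$\sup|\sigma|\le\|\sigma\|_\Theta+\frac{\pi D\delta}{d}\sup|\sigma|.$$

Hence $\sup|\sigma|\le2\|\sigma\|_\Theta$ for small $\eta$. The first and second derivatives of $\sigma$ are then $\lesssim\delta\|\sigma\|_\Theta$ and $\lesssim\delta^2\|\sigma\|_\Theta$ in absolute value. Taylor's formula on $|\theta|\le1/\delta$ yields

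$$\big|\Psi[\sigma]+\delta^{-1}g\cdot\nabla\sigma(0)\big|\lesssim V\|\sigma\|_\Theta,\qquad|\Psi[\sigma]|\lesssim\Lambda\|\sigma\|_\Theta. \tag{12}$$

Since $B\subset\square_\delta$, the function $\sigma^M$ extends from $\Theta$ to an element of $\mathcal P$. Combining (11) and (12), we get

$$\Psi[\sigma^M]\lesssim\eta\Lambda\|\sigma^M\|_\Theta. \tag{13}$$

**Step 3: Test matrices.** Choose $Z\in\mathcal Z_{B'}$ with $\|u\|_Z=\varrho$. By Lemma 10(i),

$$\|e_\theta\circ u\|_Z\le\varrho,\qquad\|e_\theta\|_Z\le1,\qquad\theta\in\Theta. \tag{14}$$

Let $m=\lfloor\varepsilon\delta/4\rfloor$, which is at least $2$ for small $\eta$. Let $h$ be supported in $\square_{2m}$, with $\hat h$ real, $\hat h(0)=1$ and $\|h\|_\infty\le2m^{-D}$. Define

$$Rz=x\circ(h*z)-z\circ(h*x),\qquad M=R^*ZR.$$

Then $M\succeq0$ and $Mx=0$. Also, $M$ is $B$-banded because $B'+\square_{4m}\subset B$. We have

$$Re_\theta=e_\theta\circ\big(\hat h(\theta)x-\mathbf 1-h*u\big).$$

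Lemma 10(iii) with $Q=\{0\}$ gives $\|h*u\|_{B'}\le|B|^{1/2}\|h\|_2\,\eta\lesssim\eta$. We therefore compare $\sigma^M$ with

$$\sigma_h(\theta)=\|e_\theta\circ(\hat h(\theta)x-\mathbf 1)\|_Z^2=\hat h(\theta)^2\|e_\theta\circ x\|_Z^2-2\hat h(\theta)\operatorname{Re}\langle e_\theta\circ x,e_\theta\rangle_Z+\|e_\theta\|_Z^2. \tag{15}$$

This function also extends to an element of $\mathcal P$. By (14) and Lemma 10(i), we have $\|\sigma_h\|_\Theta\lesssim\varrho^2$ and $\|\sigma^M-\sigma_h\|_\Theta\lesssim\eta\varrho$. So (12) and (13) imply

$$\Psi[\sigma_h]\lesssim\eta\varrho^2\Lambda. \tag{16}$$

**Step 4: The spread.** Choose $h$ so that $\hat h$ is the normalized Fejér kernel

$$\Phi(\theta)=\prod_{i=1}^D\Big(\frac{\sin(m\theta_i/2)}{m\sin(\theta_i/2)}\Big)^2.$$

It satisfies $0\le\Phi\le1$ and $\min(1,\delta^2|\theta|^2)\lesssim1-\Phi(\theta)$ on $\Theta$. Since $\Phi x-\mathbf 1=\Phi u-(1-\Phi)\mathbf 1$, convexity and (14) give

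$$\sigma_h(\theta)\le\Phi(\theta)\varrho^2+1-\Phi(\theta),\qquad\sigma_h(0)=\varrho^2.$$

Thus $\sigma_h(0)-\sigma_h(\theta)\ge(\varrho^2-1)(1-\Phi(\theta))$ on $\Theta$. As $\varrho\ge1+\varepsilon$, it follows that $0\le\varrho^2V\lesssim\Psi[\sigma_h]$. By (16),

$$V\lesssim\eta\Lambda.$$

**Step 5: The drift.** Keep $h$ from Step 4. Choose a coordinate $i$ for which $|g_i|$ is maximal, and a sign $\omega$ with $\omega g_i=-|g_i|$. Define $h'$ by

$$\widehat{h'}(\theta)=\Phi(\theta)\big(1+\omega\sin(m\theta_i)\big).$$

This filter meets the requirements of Step 3. By (15), the gradient of $\sigma_{h'}-\sigma_h$ at $0$ is the $i$th unit vector times $2\omega m\operatorname{Re}\langle x,u\rangle_Z$. Moreover,

$$\operatorname{Re}\langle x,u\rangle_Z=\varrho^2+\operatorname{Re}\langle\mathbf 1,u\rangle_Z\ge\varrho^2-\varrho.$$

Apply the first estimate in (12) to $\sigma_{h'}-\sigma_h$, and use $\Psi[\sigma_h]\ge0$. For a constant $c=c(\varepsilon,D)$, this gives

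$$\frac{2m}{\delta}(\varrho^2-\varrho)|g_i|\le\Psi[\sigma_{h'}]+c\varrho^2V.$$

By (16) and Step 4, $|g|\lesssim\eta\Lambda$.

Together, Steps 4 and 5 give $\Lambda\lesssim\eta\Lambda$. If $\eta$ is at most a suitable $\eta_0(\varepsilon,D)\le1$, this forces $\Lambda=0$. Then $\nu$ is concentrated at $0$, and (10) gives $T=0$. So (P) is exact.

**Step 6: Below the transition.** Set $\eta=\varepsilon\eta_0/2$, and suppose that $\varrho=\|u\|_{B'}<1+\varepsilon$. If $\varrho\le\varepsilon$, the diagonal of the constraint gives $E(x)\le1+\eta\le1-\varrho+2\varepsilon$.

Otherwise, let $\lambda=\varrho/(1+\varepsilon)\in(\varepsilon/2,1)$ and $x'=\lambda\mathbf 1+u$. Steps 1–5 apply to $x'/\lambda$, so $E(x')=0$. If $T\preceq_Bxx^*$, then (2), applied to $x=(1-\lambda)\mathbf 1+x'$, gives

$$s\Big(T-\frac{(1-\lambda)^2}{1-s}\mathbf 1\mathbf 1^*\Big)\preceq_Bx'(x')^*,\qquad0<s<1.$$

Hence $t_0\le(1-\lambda)^2/(1-s)$. Letting $s\to0$, we get $E(x)\le1-\lambda\le1-\varrho+\varepsilon$. ∎

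### 4.4 Proof of Theorem 9

Put $\Omega=K-K$ and $B_\lambda=\lambda\delta\Omega\cap\mathbb Z^D$. Limits of random quantities are in probability. Auxiliary parameters are held fixed while $d,\delta\to\infty$.

We use the following consequence of Gaussian concentration and a union bound. For at most $N$ deterministic matrices $A_r$ with $\|A_r\|\le L$, with probability tending to one,

$$\max_r\Big|\,\|A_r\phi\|_2-\big(\mathbb E\|A_r\phi\|_2^2\big)^{1/2}\Big|=O\big(L\sqrt{\log N}\big). \tag{17}$$

In particular, $\|\phi\|_\infty=O(\sqrt{\log N})$. Since $\log N=o(\delta^{D/2})$, the vector $u=x-\mathbf 1$ satisfies

$$\|u\|_\infty\to0,\qquad u=i\alpha\delta^{-D/2}\phi+u',\qquad\|u'\|_\infty=o(\delta^{-D/2}). \tag{18}$$

**Lemma 11.** *For fixed $\lambda>0$, we have $\delta^{-D}\mathcal T(B_\lambda)\to\lambda^D\mathcal T(\Omega)$.*

*Proof.* Sampling a function admissible for $\mathcal T(\Omega)$ at the points $j/(\lambda\delta)$ gives a function admissible for $\mathcal T(B_\lambda)$. Riemann sums then prove the lower bound.

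Conversely, let $f$ be admissible for $\mathcal T(B_\lambda)$. Regard it as a periodic positive definite function on $\mathbb Z^D$, and multiply it by $\prod_i(1-2|j_i|/d)_+$. The product $f'$ is positive definite on $\mathbb Z^D$ and supported in $B_\lambda$. Since $|f_j|\le1$, we have $\sum f'_j=\sum f_j+O(\delta^{D+1}/d)$.

The interpolant $\sum_jf'_j\prod_i(1-|z_i-j_i|)_+$ is continuous and positive definite on $\mathbb R^D$. It equals $1$ at the origin, has integral $\sum f'_j$, and has compact support in $(\lambda\delta+O(1))\Omega$. Hence $\sum f'_j\le(\lambda\delta+O(1))^D\mathcal T(\Omega)$. ∎

**Lemma 12.** *For fixed $\lambda>0$, we have $\delta^{-D}\|\phi\|_{B_\lambda}^2\to\lambda^D\mathcal T(\Omega)\langle\sqrt S\rangle^2$.*

*Proof.* For the upper bound, fix a strictly positive trigonometric polynomial $P$. Write $\phi=h*v$ with $\hat h=P$ and $\hat v=\hat\phi/P$. Then $\|h\|_2^2\to\langle P^2\rangle$ and $\mathbb E|v_k|^2\to\langle S/P^2\rangle$.

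Let $Q=\square_{\epsilon\delta}$. By (17) with $L=O(\delta^{-D/2})$, the mean of $|v|^2$ over $Q+k$ tends to $\langle S/P^2\rangle$ uniformly in $k$. Lemmas 10(iii) and 11 give

$$\delta^{-D}\|\phi\|_{B_\lambda}^2\le(\lambda+O(\epsilon))^D\,\mathcal T(\Omega)\,\langle P^2\rangle\langle S/P^2\rangle+o(1).$$

Now let $P$ approximate $(S+\epsilon)^{1/4}$ uniformly, and let $\epsilon\to0$.

For the lower bound, let $f$ attain $\mathcal T(B_\lambda)$, and put $F=(f_{k-l})$. Then

$$F\succeq\frac{\mathcal T(B_\lambda)}N\mathbf 1\mathbf 1^*,\qquad\operatorname{tr}F=N,\qquad\|F\|=O(\delta^D).$$

Define the real field $z$ by $\hat z=\hat\phi/\sqrt{S+\epsilon}$. The matrix $Z=(z_kf_{k-l}z_l)$ is positive semidefinite and $B_\lambda$-banded, and

$$\|e_\theta\|_Z=N^{-1/2}\|F^{1/2}(e_\theta\circ z)\|_2.$$

The covariance of $z$ is at most $I$, so $\mathbb E\|e_\theta\|_Z^2\le1$. By (17) with $L^2=O(\delta^D/N)$, we get $\max_\theta\|e_\theta\|_Z\le1+o(1)$. Thus $Z/(1+o(1))\in\mathcal Z_{B_\lambda}$. Finally,

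$$\|\phi\|_Z^2\ge\mathcal T(B_\lambda)\Big(\frac1N\sum_kz_k\phi_k\Big)^2.$$

The mean in parentheses tends to $\langle S/\sqrt{S+\epsilon}\rangle$, by (17) for the Fourier multiplier $N^{-1/2}(S+\epsilon)^{-1/4}$. Apply Lemma 11 and let $\epsilon\to0$. ∎

**The program (P).** Lemma 10(iii) and (18) give $\|u'\|_{B_\lambda}\le|B_\lambda|^{1/2}\|u'\|_\infty\to0$. Hence, by Lemma 12,

$$\|u\|_{B_\lambda}\to\lambda^{D/2}\rho.$$

Since $B\subset B_1$, Theorem 8(i) yields $E(x)\ge1-\rho-o(1)$.

Let $\lambda'<1$ and $z\in\lambda'\Omega$. By convexity, $K\cap(K+z)$ contains a translate of $(1-\lambda')K$. For large $\delta$, its dilate by $\delta$ therefore contains a lattice point, uniformly in $z$. This shows that $B_{\lambda'}\subset B$.

Consequently, for each $\lambda<1$ and all sufficiently small $\varepsilon$, we eventually have $B_\lambda+\square_{\varepsilon\delta}\subset B$. Theorem 8(ii) with $B'=B_\lambda$ gives

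$$E(x)\le(1-\lambda^{D/2}\rho)_++2\varepsilon+o(1).$$

It also gives exactness with probability tending to one if $\lambda^{D/2}\rho>1+\varepsilon$. Letting $\varepsilon\to0$ and $\lambda\to1$ proves the claims about (P).

**The program $(\mathrm P_{\rm loc})$.** Here $n=(|K|+o(1))\delta^D$. For a function $P$ on the torus, let $\Gamma(P)$ be the $W\times W$ block of the circulant matrix with eigenvalues $P(\theta)$, $\theta\in\Theta$.

For the lower bound, let $P$ be a strictly positive trigonometric polynomial. The Schur complement formula gives $\Gamma(1/P)^{-1}\preceq\Gamma(P)$. Hence, for all $r$,

$$u^r(u^r)^*\preceq C:=\Big(\max_{r'}\,(u^{r'})^*\Gamma(P)u^{r'}\Big)\,\Gamma(1/P).$$

Since $P$ has fixed degree, $\operatorname{tr}(\Gamma(P)\Gamma(S))=n(\langle PS\rangle+o(1))$. By (17) and (18),

$$c_0\to\alpha^2|K|\,\langle PS\rangle\langle1/P\rangle.$$

This limit is arbitrarily close to $\rho_{\rm loc}^2$ when $P$ approximates $(S+\epsilon)^{-1/2}$ and $\epsilon$ is small. The construction (9), applied to each patch, gives $E_{\rm loc}(x)\ge1-\sqrt{c_0}$. So $E_{\rm loc}(x)\ge1-\rho_{\rm loc}-o(1)$.

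For the upper bound, let $\Pi(v)$ be the $n\times N$ matrix with columns $N^{-1/2}v^r$. The numbers $s_i$ are the singular values of $\Pi(x)$, and $s_1\le\|\Pi(x)\|_F=\sqrt n$. As $\Pi(x)-\Pi(u)$ has rank one, interlacing gives

$$s_*\ge\|\Pi(u)\|_*-2\|\Pi(u)\|.$$

By (18), both $\|\Pi(u)\|\le\sqrt n\|u\|_\infty$ and $\|\Pi(u')\|_*\le n\|u'\|_\infty$ are $o(\sqrt n)$. With $\Sigma_\phi=\Pi(\phi)\Pi(\phi)^*$, it follows that

$$s_*\ge\alpha\delta^{-D/2}\operatorname{tr}\Sigma_\phi^{1/2}-o(\sqrt n).$$

We have $\mathbb E\Sigma_\phi=\Gamma(S)$. Each entry of $\Sigma_\phi$ is a Gaussian quadratic form with variance at most $2\|S\|_\infty^2/N$. Since $n=o(N)$, this gives $\|\Sigma_\phi-\Gamma(S)\|_F=o(\sqrt n)$. The Hoffman–Wielandt and Hölder inequalities then yield

$$\big|\operatorname{tr}\Sigma_\phi^{1/2}-\operatorname{tr}\Gamma(S)^{1/2}\big|\le n^{3/4}\|\Sigma_\phi-\Gamma(S)\|_F^{1/2}=o(n).$$

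Moreover, $\Gamma(\sqrt S)^2\preceq\Gamma(S)$, so

$$\operatorname{tr}\Gamma(S)^{1/2}\ge\operatorname{tr}\Gamma(\sqrt S)=n\big(\langle\sqrt S\rangle+o(1)\big).$$

Thus $s_*\ge\sqrt n\,(\rho_{\rm loc}-o(1))$. Proposition 6(i) now gives $E_{\rm loc}(x)\le(1-\rho_{\rm loc})_++o(1)$. It also gives exactness with probability tending to one if $\rho_{\rm loc}>1$. ∎

## 5 Conclusion and discussion

The true background is the largest removable one when the object scatters strongly enough within each illuminated region. For random phase objects below the threshold, PhaseLift subtracts an extra fraction $(1-\rho)^2$ of the incident flux. Imposing unit magnitudes does not restore uniqueness among mixed objects.

Our results assume a known window and the full set of shifts, as in [1]. The characterization for arbitrary objects concerns the patchwise program. For (P) and objects that are not weak, we have a sufficient condition for exactness and one for failure, but no matching criterion. Theorem 9 excludes windows comparable in size to the object, where the constant may differ. Finally, Theorem 7 leads to minimizing the concave function $\log\det$ over a convex set, and we do not claim an efficient algorithm for that problem.
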